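\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\S}{\mathbb S}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}

\begin{document}

\title{The threshold in Charlier's criterion for the uniqueness of the Fréchet mean on the circle and on spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the probability measures on the unit sphere $\S^n$ that are bounded by $1-\alpha$ times the uniform measure outside a ball of radius $\varphi\in\,]0,\pi/2[$, and are arbitrary inside it. We study the threshold $\alpha_n(\varphi)$ above which all of them have a unique Fréchet mean. On the circle we show that $\alpha_1(\varphi)=\varphi^2/(\pi-\varphi)^2$, which is the optimal form of a criterion of Charlier. For $n\geq3$ we identify $\alpha_n(\varphi)$ as the maximum of an explicit ratio of integrals over at most two real parameters, and for $n=2$ we enclose it between two such maxima. For every $n\geq2$ we deduce that $\alpha_n(\varphi)\sim\kappa_n\varphi^n$ as $\varphi\to0$, with an explicit constant. In particular $\alpha_2(\varphi)\sim\varphi^2/27$. For fixed $\varphi$, $\alpha_n(\varphi)^{1/n}$ tends to $\sin\varphi$.
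\end{abstract}

\section{Introduction}

\subsection{Uniqueness of the Fréchet mean}

Let $\S^n\subset\R^{n+1}$ be the unit sphere, $d$ its geodesic distance and $\lambda$ its uniform probability measure. The Fréchet means of a probability measure $\mu$ are the minimizers of the Fréchet functional
\[
F_\mu(x)=\frac12\int_{\S^n}d^2(x,y)\,d\mu(y).
\]
Most of the statistical theory assumes that there is only one minimizer. This assumption is fragile. Measures with several means are dense in total variation \cite{HL}, and near such a measure the mean cannot be estimated uniformly well \cite{HEH}. It is therefore useful to know large classes in which uniqueness is guaranteed, a question left open in \cite{HL}.

Uniqueness holds when the support lies in a ball of radius less than $\pi/2$ \cite{BF,Af}, and for radially decreasing densities \cite{Le}. It holds for unimodal densities on the circle \cite{HH}, and for Gibbs distributions at low temperature around a unique minimum of the potential \cite{SM}. Sharp support thresholds are also known for a local question, the degeneracy of the Hessian at a prescribed local mean \cite{Pal}.

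\subsection{The criterion $P(\alpha,\varphi)$}

Charlier \cite[Section 4.3]{Ch} introduced a condition that involves neither the support nor any symmetry. He stated it for densities on the circle, and we use it for measures in any dimension. Throughout, $0<\alpha\leq1$, $0<\varphi<\pi/2$, and $B(p,\varphi)$ is a closed ball.

\begin{definition}
A probability measure $\mu$ on $\S^n$ belongs to $P(p,\alpha,\varphi)$ if $\mu\leq(1-\alpha)\lambda$ on the complement of $B(p,\varphi)$. It belongs to $P(\alpha,\varphi)$ if this holds for some $p$. We set
\[
\alpha_n(\varphi)=\inf\{\alpha:\ \text{every }\mu\in P(\alpha,\varphi)\text{ has a unique Fréchet mean}\}.
\]
\end{definition}

Let $\varphi_\alpha=\pi\sqrt\alpha/(1+\sqrt\alpha)$. On the circle, Charlier proves uniqueness for $\varphi<\varphi_\alpha$ provided that the centre $p$ is a critical point of $F_\mu$. Without this knowledge, his theorem needs $\alpha$ larger than about $0.39$ and $\varphi$ smaller than a fraction, less than one half, of $\varphi_\alpha$. He ends by asking whether the comparison with $\lambda$ extends to higher dimensions.

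We determine how far the criterion can be pushed. On the circle, $\varphi<\varphi_\alpha$ suffices for every $\alpha$ and every centre, and $\varphi_\alpha$ cannot be increased. Equivalently, $\alpha_1(\varphi)=\varphi^2/(\pi-\varphi)^2$. Theorem \ref{th:main} also gives a variational formula for $\alpha_n(\varphi)$ when $n\geq3$, and two-sided bounds when $n=2$. From these we obtain, for every $n\geq2$,
\begin{equation}\label{eq:kappa}
\lim_{\varphi\to0}\frac{\alpha_n(\varphi)}{\varphi^n}=\kappa_n:=\frac1{2\pi(n+1)}\Big(\frac{16}{3\sqrt3}\Big)^n\,\mathrm{Beta}\Big(\frac{3n-1}2,\frac{n+3}2\Big),
\end{equation}
where $\mathrm{Beta}$ is Euler's function. So the margin $\alpha$ needed for a small ball is of the order of its volume when $n\geq2$, and of the square of its volume when $n=1$. All our lower bounds remain valid for smooth densities.

The proof of uniqueness rests on a chart, depending on $p$ and $\varphi$, in which all the functionals of the class are convex. In the limit $\varphi=0$ it is the normal chart at $p$, and the convexity then follows from the nonnegative cross-curvature of the sphere, a theorem of Kim and McCann \cite{KM}. The idea of using the gradient of a cost as a coordinate comes from that theory. A related convexity is used in \cite{JZ} for signed barycenters with a single positive weight. What we add is to base the chart at the point $(\cos\varphi)p$, which lies \emph{inside} the sphere. This accommodates an arbitrary measure on the ball, and for $n\geq3$ it loses nothing.

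\subsection{Organization of the paper}

Section \ref{s:not} defines the test functions in terms of which the threshold is expressed. Section \ref{s:F} constructs the chart and shows that uniqueness throughout a class forces quadratic growth. The main theorem and the extremal measures are in Section \ref{s:main}. Section \ref{s:size} evaluates the threshold for small balls and in large dimension.

\section{Notations}\label{s:not}

We write $k=\cos\varphi$ and $\sigma=\sin\varphi$. The area of $\S^n$ is $\omega_n$, with $\omega_0=2$. Unless stated otherwise, $n\geq2$.

\subsection{The squared distance and its derivatives}

We extend $d^2/2$ to the unit ball by setting $c(x,z)=\frac12\arccos^2(x\cdot z)$ for $x\in\S^n$ and $|z|\leq1$. Put $t=x\cdot z=\cos r$ and $R=r^2$, and let
\[
A=\frac r{\sin r},\qquad a=\frac{1-r\cot r}{r^2}=\sum_{i\geq1}\frac2{i^2\pi^2-R},\qquad b=\frac1a,\qquad W=aA^2 .
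\]
These are functions of $R\in[0,\pi^2[$, and a prime on them denotes $d/dR$. One has
\begin{equation}\label{eq:id}
A'=\tfrac12aA,\qquad \frac{dR}{dt}=-2A,\qquad \frac{dA}{dt}=-W,\qquad tA+(1-t^2)W=1 .
\end{equation}
The power series of $a$, $A$ and $W$ in $R$ have positive coefficients. Hence these functions, and also $\log A$, are increasing and convex. The Cauchy--Schwarz inequality applied to the sum defining $a$ gives $2a'^2\leq aa''$, so $b$ is decreasing and concave. As $r\to\pi$,
\begin{equation}\label{eq:asy}
A\sim\frac\pi{\pi-r},\quad a\sim\frac1{\pi(\pi-r)},\quad W\sim\frac\pi{(\pi-r)^3},\quad W'\sim\frac3{2(\pi-r)^4},\quad -b'\to\frac12 .
\end{equation}
By positivity and continuity, the same orders of magnitude hold uniformly for $r\in[0,\pi[$.

The gradient of $c(\cdot,z)$ at $x$ is $-v$, where $v=A(z-tx)\in x^\perp$. For a unit vector $\xi\perp x$, the Hessian of $c(\cdot,z)$ in the direction $\xi$ is
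\begin{equation}\label{eq:H}
H_{x,\xi}(z)=W(\xi\cdot z)^2+At=1-(1-|z|^2)W-a|v_\perp|^2,
\end{equation}
where $v_\perp$ is the component of $v$ orthogonal to $\xi$. When $z\in\S^n$, $v$ is the normal coordinate of $z$ at $x$. Then $|v|=r$ and $d\lambda=A^{1-n}dv/\omega_n$.

For $y\in\S^n$ the Hessian is $O(1/d(x,-y))$, an integrable singularity since $n\geq2$. So $F_\mu$ is $\mathcal C^2$ near $x$, and may be differentiated twice under the integral, whenever $\mu$ has a bounded density near $-x$.

\subsection{Test functions}

\begin{definition}
A \emph{test function} is a function of $z$ of one of two kinds:
\begin{align*}
\text{first kind:}&\quad g=\gamma H_{x,\xi}+s\cdot v, &&\gamma\geq0,\quad s\perp x,\quad(\gamma,s)\neq0,\\
\text{second kind:}&\quad g=c(x,\cdot)-c(x',\cdot), &&x,x'\in\S^n,\quad x\neq x'.
\end{align*}
Its \emph{defining vectors} are $x,\xi,s$ in the first case and $x,x'$ in the second.
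\end{definition}

Let $M=M(g)=\max_{|z|\leq k}g(z)$. We have $M>0$, because $g(0)=0$ and $\nabla g(0)\neq0$. We also have $\int g\,d\lambda=0$, because $F_\lambda$ is constant. Define
\begin{equation}\label{eq:beta}
\beta(g)=\frac{\int(g-M)_+\,d\lambda}{\int(M-g)_+\,d\lambda}=\frac{Q(g)}{1+Q(g)},\qquad\text{where}\quad Q(g)=\frac1M\int(g-M)_+\,d\lambda .
\end{equation}
For $j\in\{2,3\}$, fix a subspace $E_j\subset\R^{n+1}$ of dimension $j$. Let $\G_j$ be the set of test functions with defining vectors in $E_j$, and put
\[
\beta_{n,j}(\varphi)=\max_{g\in\G_j}\beta(g)<1 .
\]
The number $\beta(g)$ is unchanged by isometries and by positive scaling. Up to these operations, every test function lies in $\G_3$ and depends on at most two real parameters.

To see that the maximum is attained, normalize the first kind by $\gamma^2+|s|^2=1$ and divide the second kind by $d(x,x')$. As $d(x,x')\to0$, the latter accumulate at functions of the first kind with $\gamma=0$. The normalized family is thus compact for simultaneous convergence in $L^1(\lambda)$ and uniformly on $\{|z|\leq k\}$, and $\beta$ is continuous for this convergence.

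\section{The Fréchet functional on the sphere}\label{s:F}

\subsection{The pole of a test function}

\begin{lemma}\label{l:cap}
Let $g$ be a test function and let $z_0$ maximize $g$ on $\{|z|\leq k\}$. Then $z_0=kp$ for some $p\in\S^n$, and $g\geq M(g)$ wherever it is defined on $B(p,\varphi)$.
\end{lemma}

\begin{proof}
We first find a convex function $\Psi$ on the open unit ball with the same sign as $g-M$. For the first kind, take
\[
\Psi=\frac{g-M}A=\gamma\,\frac{(\xi\cdot z)^2}{b/A}+(\gamma x+s)\cdot z-\frac MA .
\]
By \eqref{eq:id}, $\frac d{dt}(1/A)=a$ and $\frac d{dt}(b/A)=1-2b'$. Both are nondecreasing in $R$, hence nonincreasing in $t$. Thus $1/A$ and $b/A$ are concave in $z$. The square of a linear form divided by a positive concave function is convex, so $\Psi$ is convex.

For the second kind, take $\Psi(z)=\chi(x'\cdot z)-x\cdot z$, where $\chi(\cos\sqrt R)=\cos\min(\pi,\sqrt{R+2M})$. The derivative of $\chi$ at $\cos\sqrt R$ is $A(R)/A(R+2M)$ if $R+2M<\pi^2$, and $0$ otherwise. It is nonincreasing in $R$ because $\log A$ is convex. Hence $\chi$ and $\Psi$ are convex.

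In both cases $\Psi(0)<0$ and $\Psi\leq0$ on $\{|z|\leq k\}$. The open convex set $\{\Psi<0\}$ therefore contains $\{|z|<k\}$. It does not contain $z_0$, so $z_0=kp$ with $|p|=1$. A hyperplane through $z_0$ that avoids this convex set must be the tangent hyperplane $\{z\cdot p=k\}$. Hence $g(z)\geq M$ when $|z|<1$ and $z\cdot p\geq k$, and we conclude by continuity.
\end{proof}

To locate $z_0$, let $u(\theta)=\frac12\arccos^2(k\cos\theta)$. This function is smooth, even and $2\pi$-periodic, and
\begin{equation}\label{eq:u}
\dot u=kA\sin\theta,\qquad \ddot u=1-\sigma^2W,\qquad \dddot u=-2\sigma^2W'\dot u,
\end{equation}
with $A,W,W'$ evaluated at $R=2u(\theta)$. So $\dot u$ is strictly concave on $[0,\pi]$ and vanishes at both ends. Let $\rho\in\,]0,\pi[$ be the point where it is maximal. At $\theta=\pi-\varphi$ we have $t=-k^2$, and \eqref{eq:id} gives $\sigma^2W=(1+k^2A)/(1+k^2)>1$. Therefore
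\begin{equation}\label{eq:rho}
\rho<\pi-\varphi .
\end{equation}
For $p\in\S^n$, define $w_p:\S^n\to p^\perp$ in polar coordinates by
\[
w_p(\cos\theta\,p+\sin\theta\,e)=\dot u(\theta)\,e,\qquad 0\leq\theta\leq\pi,\quad e\perp p,\quad|e|=1 .
\]
It maps $B(p,\rho)$ homeomorphically onto a closed Euclidean ball, and is a diffeomorphism between the interiors. The rest of the sphere is folded back onto the open ball.

\begin{lemma}\label{l:pole}
A test function has exactly one maximizer $kp$ on $\{|z|\leq k\}$. We call $p$ its \emph{pole}. It is characterized as follows.
\begin{enumerate}
\item First kind, $\gamma>0$: $d(x,p)<\rho$, and $kp$ is a critical point of $g$ on the sphere $\{|z|=k\}$.
\item First kind, $\gamma=0$: $p=\cos\rho\,x+\sin\rho\,s/|s|$.
\item Second kind: $d(p,x')<\rho<d(p,x)$ and $w_p(x)=w_p(x')$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{l:cap} we may restrict to $|z|=k$. If $\theta$ is the angle between $x$ and $z$, then $|v|=\dot u(\theta)$ and $R=2u(\theta)$. This settles Case 2.

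In Case 1, take $\gamma=1$. By \eqref{eq:H},
\begin{equation}\label{eq:gv}
g=1-\sigma^2W-a|v_\perp|^2+s\cdot v\qquad\text{on }\{|z|=k\}.
\end{equation}
Since $W$ and $a$ increase with $\theta$, a point with $\theta>\rho$ gives a smaller value than the point with the same $v$ and $\theta<\rho$. On $\{\theta\leq\rho\}$ we use $v$ as a coordinate, ranging over a closed ball. In the interior,
\begin{equation}\label{eq:gradR}
\nabla_vR=2v/\ddot u(\theta).
\end{equation}
The radial slope $2\dot u/\ddot u$ increases strictly from $0$ to $+\infty$, so $R$ is strictly convex in $v$. Then $W$ is strictly convex in $v$, $b$ is concave in $v$, and $a|v_\perp|^2=|v_\perp|^2/b$ is convex. So $g$ is strictly concave in $v$, and its radial derivative tends to $-\infty$ at the boundary. Its maximizer is unique, is interior, and is its only interior critical point.

In Case 3, if $x'=-x$ then $g=\pi(r-\pi/2)$, and both maximality and the stated condition mean that $p=x'$. Let now $\ell=d(x,x')<\pi$. The function $g$ depends only on the projection of $z$ on the plane of $x$ and $x'$. Since maximizers have norm $k$, they lie in this plane. So does any $p$ satisfying the stated condition. On the circle of radius $k$ in this plane, $g=u(\theta+\ell)-u(\theta)$, where $\theta$ is now the oriented angle from $z$ to $x'$. At a critical point $\dot u(\theta)=\dot u(\theta+\ell)$. If moreover $g>0$, this forces $0<\theta<\theta+\ell<\pi$ modulo $2\pi$. In that range the equation has only one solution, by strict concavity of $\dot u$, and it satisfies $\theta<\rho<\theta+\ell$.
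\end{proof}

\subsection{A chart in which the Fréchet functional is convex}

Let $\mu\in P(p,\alpha,\varphi)$. By \eqref{eq:rho}, no point of $B(p,\rho)$ has its antipode in $B(p,\varphi)$, so $F_\mu$ is $\mathcal C^2$ near $B(p,\rho)$. If $g$ has pole $p$, then $(M-g)_+$ vanishes on $B(p,\varphi)$ by Lemma \ref{l:cap}. Hence
\begin{equation}\label{eq:J}
\int g\,d\mu\ \geq\ J_\alpha(g):=M-(1-\alpha)\int(M-g)_+\,d\lambda=\big(\alpha-\beta(g)\big)\int(M-g)_+\,d\lambda .
\end{equation}

\begin{proposition}\label{p:convex}
Let $\mu\in P(p,\alpha,\varphi)$, let $E\ni p$ be a subspace of dimension at least $2$, and let $\Sigma=E\cap\S^n$. Suppose that $\alpha\geq\beta(g)$ for all test functions with defining vectors in $E$. Then:
\begin{enumerate}
\item on $\Sigma\cap B(p,\rho)$, $F_\mu$ is a convex function of $w_p$;
\item $F_\mu(x)\geq F_\mu(x')$ if $x,x'\in\Sigma$ satisfy $d(p,x')<\rho<d(p,x)$ and $w_p(x)=w_p(x')$.
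\end{enumerate}
If the inequalities $\alpha\geq\beta(g)$ are all strict, $F_\mu$ has only one minimizer on $\Sigma$.
\end{proposition}

\begin{proof}
Let $x(\tau)$ be a curve in $\Sigma$, interior to $B(p,\rho)$, such that $w_p(x(\tau))$ is affine and not constant. Then $g=\partial_\tau^2c(x(\tau),\cdot)|_{\tau=0}$ is a test function of the first kind, with $\gamma=|\dot x(0)|^2>0$ and defining vectors in $E$. We have $\nabla_zc(x,z)=-Ax$. At $z=kp$, the component of this vector orthogonal to $p$ is $-w_p(x)/k$, which is affine along the curve. So $kp$ is a critical point of $g$ on $\{|z|=k\}$, and $p$ is the pole of $g$ by Lemma \ref{l:pole}. By \eqref{eq:J}, $\partial_\tau^2F_\mu(x(\tau))|_{\tau=0}=\int g\,d\mu\geq0$. Statement 1 follows, by continuity at the boundary.

Statement 2 is \eqref{eq:J} for $g=c(x,\cdot)-c(x',\cdot)$, whose pole is $p$ by Lemma \ref{l:pole}.

In the strict case both inequalities are strict. The minimizers then lie in $B(p,\rho)$. In the chart, the open segment between two of them would be interior to the ball, where $F_\mu$ is strictly convex. This is impossible.
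\end{proof}

\subsection{Uniqueness and quadratic growth}

The next lemma turns a degenerate minimum into a failure of uniqueness. Its proof adapts the classical fixed point argument for the convexity of Chebyshev sets \cite{Vl}. A different topological argument for nonuniqueness, which adds an atom, appears in \cite{HL}. Let $C_n=-\int c(x,y)\,(x\cdot y)\,d\lambda(y)$, a positive number that does not depend on $x$.

\begin{lemma}\label{l:growth}
Let $n\geq1$ and $\alpha<\tilde\alpha\leq1$. Suppose that every smooth density in $P(\alpha,\varphi)$ has a unique Fréchet mean. Let $E\ni p$ be a subspace, and let $\mu\in P(p,\tilde\alpha,\varphi)$ be invariant under the map equal to $\mathrm{Id}$ on $E$ and to $-\mathrm{Id}$ on $E^\perp$. Then there is $x^*\in E\cap\S^n$ such that
\begin{equation}\label{eq:growth}
F_\mu(x)\geq F_\mu(x^*)+\tfrac12C_n(\tilde\alpha-\alpha)(1-x\cdot x^*)\qquad\text{for all }x\in\S^n .
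\end{equation}
\end{lemma}

\begin{proof}
Assume first that $\mu$ has a smooth density. Let $\eta=(\tilde\alpha-\alpha)/2$. For $\zeta$ in the closed unit ball of $E$, set
\[
d\mu_\zeta(y)=(1-\eta)\,d\mu(y)+\eta(1+\zeta\cdot y)\,d\lambda(y).
\]
This is a smooth invariant element of $P(\alpha,\varphi)$, and
\[
F_{\mu_\zeta}(x)=(1-\eta)F_\mu(x)-\eta C_n\,\zeta\cdot x+\text{constant}.
\]
Its mean $x(\zeta)$ is unique, so it lies in $E$ and is continuous in $\zeta$. By Brouwer's theorem, $\zeta=-x(\zeta)$ for some $\zeta$. The point $x^*=x(\zeta)$ then minimizes $(1-\eta)F_\mu(x)+\eta C_n\,x^*\cdot x$, which implies \eqref{eq:growth}.

For a general $\mu$, contract the part carried by $B(p,\varphi)$ slightly towards $p$, then convolve the whole measure with a sufficiently narrow smooth radial kernel. This gives smooth invariant elements of $P(p,\tilde\alpha,\varphi)$ whose functionals converge uniformly to $F_\mu$. Inequality \eqref{eq:growth} passes to the limit along a subsequence.
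\end{proof}

\begin{remark}
Take $E=\R^{n+1}$. For $\tilde\alpha>\alpha_n(\varphi)$, the lemma shows that $F_\mu$ grows quadratically away from the mean, uniformly over $P(\tilde\alpha,\varphi)$. The flat minima behind the slow rates of convergence in \cite{HH} therefore do not occur above the threshold.
\end{remark}

\section{The threshold for uniqueness of the Fréchet mean}\label{s:main}

\subsection{Main result}

\begin{theorem}\label{th:main}
Let $0<\varphi<\pi/2$. Then
\begin{enumerate}
\item $\alpha_1(\varphi)=\varphi^2/(\pi-\varphi)^2$;
\item $\beta_{2,2}(\varphi)\leq\alpha_2(\varphi)\leq\beta_{2,3}(\varphi)$;
\item $\alpha_n(\varphi)=\beta_{n,3}(\varphi)$ for all $n\geq3$.
\end{enumerate}
If $\alpha$ is smaller than the stated value (the stated lower bound when $n=2$), then $P(\alpha,\varphi)$ contains a smooth density with at least two Fréchet means.
\end{theorem}

Since $\beta_{n,3}(\varphi)<1$, the case $\alpha=1$ recovers uniqueness for measures supported in a ball of radius less than $\pi/2$. A simple lower bound comes from $g=c(-p,\cdot)-c(p,\cdot)$, for which $M=\pi(\pi/2-\varphi)$:
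\begin{equation}\label{eq:simple}
\alpha_n(\varphi)\geq\frac{\int(\varphi-d(p,y))_+\,d\lambda(y)}{\int(d(p,y)-\varphi)_+\,d\lambda(y)} .
\end{equation}
This is an equality on the circle. For small $\varphi$ the right-hand side has order $\varphi^{n+1}$, so by \eqref{eq:kappa} it misses the true order in every other dimension.

\subsection{Proof of Theorem \ref{th:main} on the circle}

Let $\mu\in P(p,\alpha,\varphi)$ and $L=\pi-\varphi$. View $F=F_\mu$ as a $2\pi$-periodic function of the angle $\theta$ from $p$. As distributions, $\ddot F=1-2\pi\check\mu$, where $\check\mu$ is the antipodal image of $\mu$. Thus $\ddot F\leq1$ on $\R$, and $\ddot F\geq\alpha$ on $]-L,L[$.

Suppose that $F$ has a global minimizer $\theta_1\in[L,2\pi-L]$, and subtract a constant so that $F(\theta_1)=0$. Let $\theta_0$ minimize $F$ on $[-L,L]$. The two bounds on $\ddot F$ give
\[
F(\theta)\leq\tfrac12(\theta-\theta_1)^2\ \text{ on }\R,\qquad F(\theta)\geq\tfrac\alpha2(\theta-\theta_0)^2\ \text{ on }[-L,L].
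\]
Evaluating $F(L)$ and $F(-L)=F(2\pi-L)$, we get
\[
\sqrt\alpha\,(L-\theta_0)\leq\theta_1-L,\qquad\sqrt\alpha\,(L+\theta_0)\leq2\pi-L-\theta_1 .
\]
Their sum is $\sqrt\alpha\,L\leq\varphi$. Hence, if $\alpha>\varphi^2/L^2$, all means lie in $]-L,L[$, where $F$ is strictly convex. The mean is then unique.

Conversely, let $\beta=\varphi^2/L^2$ and consider the probability measure
\[
\mu=(1-\beta)\,\lambda|_{\S^1\setminus B(p,\varphi)}+\frac\varphi{2L}(\delta_\varphi+\delta_{-\varphi})\in P(p,\beta,\varphi).
\]
By symmetry, $F=F(0)+\beta\theta^2/2$ on $[-L,L]$ and $F=F(\pi)+(\theta-\pi)^2/2$ on $[L,2\pi-L]$. Continuity at $L$ gives $F(0)=F(\pi)$, so $p$ and $-p$ are both means and \eqref{eq:growth} fails. By Lemma \ref{l:growth} with $E=\R^2$, for each $\alpha<\beta$ some smooth density in $P(\alpha,\varphi)$ has several means. \hfill$\Box$

\subsection{Proof of Theorem \ref{th:main} on spheres}

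If $\alpha>\beta_{n,3}(\varphi)$, Proposition \ref{p:convex} with $E=\R^{n+1}$ gives uniqueness. It remains to prove the lower bound $\beta:=\beta_{n,j}(\varphi)$, where $j=\min(n,3)$.

\medskip\noindent\emph{The extremal measure.}
Let $E=E_j$ and $\Sigma=E\cap\S^n$. Choose $g\in\G_j$ with $\beta(g)=\beta$. Every function in $\G_j$ depends only on the projection of $z$ on $E$, so the pole $p$ of $g$ lies in $E$. Since $j\leq n$, there is a unit vector $e_*\perp E$. Define
\begin{equation}\label{eq:ext}
\mu=(1-\beta)\,\lambda|_{\{g<M\}}+\frac m2\big(\delta_{kp+\sigma e_*}+\delta_{kp-\sigma e_*}\big),\qquad m=1-(1-\beta)\lambda(g<M).
\end{equation}
Both atoms lie in $B(p,\varphi)$ and project to $kp$. The measure $\mu$ belongs to $P(p,\beta,\varphi)$ and has the invariance required in Lemma \ref{l:growth}. By that lemma, it suffices to show that $F_\mu|_\Sigma$ has either two minimizers or a minimizer with degenerate Hessian.

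By construction $\int g\,d\mu=J_\beta(g)=0$, while $J_\beta\geq0$ on $\G_j$. Let $g_\tau\in\G_j$ be one of the variations of $g_0=g$ used below, and let $\dot g$ be its derivative at $\tau=0$. Each of them is jointly smooth in $(\tau,z)$ for $|z|\leq k$, and differentiable in $L^1(\lambda)$. Because $kp$ is the only maximizer of $g$, the derivative of $M(g_\tau)$ at $0$ is $\dot g(kp)$. Moreover $\lambda(g=M)=0$, since $g$ has integral $0\neq M$ and is analytic on $\S^n$ outside at most two points. Therefore
\begin{equation}\label{eq:stat}
0=\frac d{d\tau}J_\beta(g_\tau)\Big|_{\tau=0}=m\,\dot g(kp)+(1-\beta)\int_{\{g<M\}}\dot g\,d\lambda=\int\dot g\,d\mu .
\end{equation}
Proposition \ref{p:convex} applies to $\mu$ and $E$. In particular, a critical point of $F_\mu|_\Sigma$ at distance less than $\rho$ from $p$ minimizes $F_\mu|_\Sigma$.

\medskip\noindent\emph{Second kind.}
Moving $x'$ in $\Sigma$, we see from \eqref{eq:stat} that $x'$ is a critical point of $F_\mu|_\Sigma$. It is a minimizer since $d(p,x')<\rho$. As $F_\mu(x)-F_\mu(x')=\int g\,d\mu=0$, the point $x$ is a second minimizer.

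\medskip\noindent\emph{First kind, $\gamma>0$.}
Moving $s$ in $E\cap x^\perp$, we see that $x$ is a critical point of $F_\mu|_\Sigma$. It is a minimizer since $d(p,x)<\rho$. The identity $\int g\,d\mu=0$ now says that the Hessian at $x$ vanishes in the direction $\xi$.

\medskip\noindent\emph{First kind, $\gamma=0$.}
Moving $s$ shows again that $x$ is critical. Here $x$ has polar coordinates $(\rho,e_0)$ about $p$, and $s$ points towards $p$. Rotating $x$ and $s$ together in their plane gives $\dot g=-|s|H_{x,s/|s|}$. By \eqref{eq:stat}, the radial second derivative of $F_\mu$ vanishes at $x$. So, for $y\in\Sigma\cap B(p,\rho)$ with polar coordinates $(\theta,e)\to(\rho,e_0)$, Taylor's formula gives
\[
F_\mu(y)-F_\mu(x)=o\big(|e-e_0|+(\theta-\rho)^2\big)=o\big(|w_p(y)-w_p(x)|\big).
\]
The last step uses $\dot u(\rho)>0$ and $\dddot u(\rho)<0$. As a convex function of $w_p$, $F_\mu$ thus has zero derivative at $w_p(x)$ along every chord. Hence $x$ minimizes it on $\Sigma\cap B(p,\rho)$, and then on $\Sigma$ by Statement 2 of Proposition \ref{p:convex}. Its Hessian is degenerate, and the proof is complete. \hfill$\Box$

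\section{Size of the threshold}\label{s:size}

\subsection{Small balls}

\begin{theorem}\label{th:small}
For each fixed $n\geq2$, $\alpha_n(\varphi)\sim\kappa_n\varphi^n$ as $\varphi\to0$, with $\kappa_n$ given by \eqref{eq:kappa}. In particular $\alpha_2(\varphi)\sim\varphi^2/27$.
\end{theorem}

The lower bound comes from a test function of the first kind based at a distance of order $\sqrt\varphi$ from the antipode of $p$.

\begin{proof}
By Theorem \ref{th:main} and \eqref{eq:beta}, it suffices to show that $Q(g)\leq(\kappa_n+o(1))\sigma^n$ uniformly over test functions, with equality for suitable $g\in\G_2$. Below, $C$ denotes positive constants that do not depend on $\varphi$.

\medskip\noindent\emph{Step 1: the second kind is negligible.}
Let $\ell=d(x,x')$ and $M_1=\ell(\pi-\ell/2)$. Write the projection of $y\in\S^n$ on a plane containing $x,x'$ as $k_y\hat y$, with $k_y\geq0$ and $|\hat y|=1$. Under $\lambda$, $\hat y$ is uniform on a great circle and independent of $k_y$, and $\lambda(k_y>k)=\sigma^{n-1}$.

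If $g(y)>M$ then $k_y>k$, by definition of $M$. By \eqref{eq:u}, $0\leq\dot u(\theta)\leq\theta$ on $[0,\pi]$ whatever the value of $k$. Applying this with $k_y$ in place of $k$ gives $g(y)_+\leq g(\hat y)_+$. On the great circle, $g$ is piecewise affine with two pieces and extreme values $\pm M_1$. So $g(\hat y)$ is uniform on $[-M_1,M_1]$, and
\[
Q(g)\leq\sigma^{n-1}\frac{(M_1-M)_+^2}{4M_1M}.
\]
Let $\varepsilon=\sigma^{2/3}$. By \eqref{eq:asy} and \eqref{eq:u}, $|\ddot u(\theta)-1|\leq C\sigma^2(\pi-|\theta|)^{-3}$. Hence $|\dot u(\theta)-\theta|\leq C\varepsilon$ for $|\theta|\leq\pi-\varepsilon$, and
\[
M\geq u(\pi-\varepsilon)-u(\pi-\varepsilon-\ell)\geq M_1-C\varepsilon\ell .
\]
Since $M_1\geq\pi\ell/2$, we obtain $Q(g)\leq C\sigma^{n+1/3}$.

\medskip\noindent\emph{Step 2: an inequality for the first kind.}
By continuity of $Q$ and scaling, we may take $\gamma=1$. The index $0$ denotes values at $z=kp$, where $p$ is the pole. Put
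\[
h=\pi-r_0,\qquad D=1-\sigma^2W_0,\qquad q=a_0v_{0\perp},\qquad\Lambda=\frac{\sigma^2W_0'-b_0'|q|^2}D .
\]
We have $0<D<1$ because $d(x,p)<\rho$. Hence, by \eqref{eq:asy},
\begin{equation}\label{eq:apriori}
\sigma^2\leq Ch^3,\qquad|q|^2\leq C\Lambda,\qquad\sigma^2h^{-4}\leq C\Lambda,\qquad1-D\leq C\Lambda .
\end{equation}
By \eqref{eq:gv} and \eqref{eq:gradR}, the criticality of $kp$ reads $s=2\Lambda v_0+2q$. It follows that
\begin{equation}\label{eq:M}
M=D+b_0|q|^2+2\Lambda|v_0|^2,\qquad\text{where}\quad|v_0|^2=R_0-\sigma^2A_0^2 .
\end{equation}
On $\S^n$ we have $|v|^2=R$ and $g=1-a|v_\perp|^2+s\cdot v$. Completing squares,
\[
g-M=\sigma^2W_0+(b-b_0)|q|^2+\Lambda(R-|v_0|^2)-a|v_\perp-bq|^2-\Lambda|v-v_0|^2 .
\]
Now $b-b_0\leq b_0'(R-R_0)$ by concavity, and $\Lambda+b_0'|q|^2=\sigma^2(W_0'+\Lambda W_0)$. Therefore
\begin{equation}\label{eq:key}
g-M\leq\sigma^2T(R)-a|v_\perp-bq|^2-\Lambda|v-v_0|^2,
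\end{equation}
with equality if $q=0$, where
\[
T(R)=W_0+\Lambda A_0^2+(W_0'+\Lambda W_0)(R-R_0).
\]
The value $T(R_0)$ has order $(1+\Lambda h)h^{-3}$, and the slope of $T$ has order $T(R_0)/h$. On $\Omega=\{y\in\S^n:g(y)>M\}$ we have $T>0$. So, on $\Omega$,
\begin{equation}\label{eq:Omega}
\pi-r\leq Ch,\qquad(g-M)+h^{-1}|v_\perp-bq|^2+\Lambda|v-v_0|^2\leq C\sigma^2(1+\Lambda h)h^{-3}.
\end{equation}

\medskip\noindent\emph{Step 3: the relevant scale.}
Consider a sequence $\varphi\to0$ and test functions as in Step 2 for which $Q(g)/\sigma^n$ stays away from $0$. We pass to subsequences freely.

Suppose that $h$ stays away from $0$. Then $M\geq D\to1$, and $q$ and $\Lambda$ are bounded. On $\Omega$, \eqref{eq:apriori} and \eqref{eq:Omega} give
\[
|b-b_0||q|\leq C|q|(|v-v_0|+\sigma^2)\leq C\sigma,
\]
so that $|v_\perp-b_0q|\leq C\sigma$. Thus $\lambda(\Omega)\leq C\sigma^{n-1}$ and $Q(g)\leq C\sigma^{n+1}$, a contradiction.

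Hence $h\to0$. By \eqref{eq:apriori} and \eqref{eq:M}, $\sigma/h\to0$, $|v_0|\to\pi$ and $1+\Lambda\leq CM$. If $\Lambda h\geq1$, then $|v-v_0|\leq C\sigma/h$ on $\Omega$. If $\Lambda h<1$, then $|v_\perp-bq|\leq C\sigma/h$ on $\Omega$, with $|bq|\leq Ch\sqrt\Lambda\to0$. In both cases, $\Omega$ meets each sphere $\{|v|=r\}$ in a set of area at most $C(\sigma/h)^{n-1}$. On $\Omega$ the radius $r$ ranges over an interval of length $Ch$, and $A^{1-n}\leq Ch^{n-1}$. So $\lambda(\Omega)\leq C\sigma^{n-1}h$, and
\[
\frac{Q(g)}{\sigma^n}\leq C\,\frac{\sigma(1+\Lambda h)}{h^2(1+\Lambda)}\leq C\Big(\frac\sigma h+\frac\sigma{h^2(1+\Lambda)}\Big).
\]
It follows that $h^2(1+\Lambda)\leq C\sigma$. Together with $\sigma^2h^{-4}\leq C\Lambda$, this shows that $h^2/\sigma$ and $\Lambda$ stay in a compact subset of $]0,\infty[$. We may assume that $h^2/\sigma\to\nu\in\,]0,\infty[$.

\medskip\noindent\emph{Step 4: the constant.}
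Now $D\to1$, $q$ is bounded, and $v_{0\perp}=b_0q\to0$. By \eqref{eq:Omega}, $v-v_0\to0$ uniformly on $\Omega$. Changing the sign of $\xi$ if necessary, $v\to\pi\xi$ uniformly on $\Omega$. Near $\pi\xi$ we use the coordinates $\tau>0$ and $\zeta\in\R^{n-1}$ defined by
\[
\pi-r=h\tau,\qquad v_\perp=bq+\sigma A\zeta .
\]
They are bounded on $\Omega$. Since $dv=(r/\xi\cdot v)\,dr\,dv_\perp$, we have there
\[
d\lambda=(1+o(1))\,\omega_n^{-1}\sigma^{n-1}h\,d\tau\,d\zeta .
\]
By \eqref{eq:asy}, uniformly for bounded $\tau$,
\[
\frac{T(R)}{W_0}=4-3\tau+o(1),\qquad\frac{a|v_\perp-bq|^2}{\sigma^2W_0}=\frac W{W_0}|\zeta|^2=(1+o(1))\frac{|\zeta|^2}{\tau^3}.
\]
We drop the last term of \eqref{eq:key} and use $W_0\sim\pi h^{-3}$. We also have $M\geq1+3\pi^2/\nu^2+o(1)$, by \eqref{eq:M} and $\Lambda\geq\sigma^2W_0'$. This gives
\begin{equation}\label{eq:limsup}
\limsup\frac{Q(g)}{\sigma^n}\leq\frac{\pi I_n}{\omega_n(\nu+3\pi^2/\nu)}\leq\frac{I_n}{2\sqrt3\,\omega_n},
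\end{equation}
where
\[
I_n=\int_0^\infty\!\!\int_{\R^{n-1}}\Big(4-3\tau-\frac{|\zeta|^2}{\tau^3}\Big)_+d\zeta\,d\tau=\frac{2\omega_{n-2}}{n^2-1}\int_0^{4/3}\tau^{\frac{3(n-1)}2}(4-3\tau)^{\frac{n+1}2}\,d\tau .
\]
The last integral equals $16^n3^{-(3n-1)/2}\,\mathrm{Beta}(\frac{3n-1}2,\frac{n+3}2)$, and $\omega_{n-2}/\omega_n=(n-1)/(2\pi)$. So the right-hand side of \eqref{eq:limsup} is $\kappa_n$.

\medskip\noindent\emph{Step 5: equality.}
Take $x,\xi\in E_2$. For small $\varphi$, choose $p\in E_2\cap\S^n$ with $\xi\cdot p>0$ and $h^2=\sqrt3\,\pi\sigma$. Then $q=0$ and $D\to1$, so $d(x,p)<\rho$. With $s=2\Lambda v_0$, the function $g=H_{x,\xi}+s\cdot v$ lies in $\G_2$ and has pole $p$, by Lemma \ref{l:pole}. For this function \eqref{eq:key} is an equality, and $M\to1+3\pi^2/\nu^2$ with $\nu=\sqrt3\,\pi$. At a fixed $(\tau,\zeta)$, the term we dropped is
\[
\Lambda|v-v_0|^2=O(h^2+\sigma^2/h^2)=O(\sigma).
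\]
This is negligible against $\sigma^2W_0$, which has order $\sqrt\sigma$. Fatou's lemma gives $\liminf Q(g)/\sigma^n\geq\kappa_n$.

Finally, $\mathrm{Beta}(\frac52,\frac52)=3\pi/128$ gives $\kappa_2=1/27$.
\end{proof}

\subsection{Large dimension}

For a ball of fixed radius, a margin that is exponentially small in the dimension is enough.

\begin{proposition}
For each $\varphi\in\,]0,\pi/2[$, $\alpha_n(\varphi)^{1/n}\to\sin\varphi$ as $n\to\infty$.
\end{proposition}

\begin{proof}
For $0<\psi<\varphi$, inequality \eqref{eq:simple} gives $\alpha_n(\varphi)\geq\pi^{-1}(\varphi-\psi)\lambda(B(p,\psi))$. Since $\lambda(B(p,\psi))^{1/n}\to\sin\psi$, the lower bound follows.

For the upper bound, normalize $\G_3$ as in Section \ref{s:not}. Its elements are functions of the projection $z$ on $E_3$, and as such they do not depend on $n$. By compactness, $M(g)$ is bounded below by a positive number depending only on $\varphi$. By \eqref{eq:id} and \eqref{eq:H}, $|g|\leq C(1-|z|^2)^{-1/2}$ with an absolute constant. Under $\lambda$, the density of $z$ is at most $Cn^{3/2}(1-|z|^2)^{(n-4)/2}$. As $g\leq M$ for $|z|\leq k$, we get $Q(g)\leq C(\varphi)\,n^{3/2}\sigma^{n-5}$ for $n\geq5$. Theorem \ref{th:main} concludes.
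\end{proof}

\section{Conclusion}

A bound by the uniform measure outside a ball yields a uniqueness criterion on every sphere. We have identified its threshold for $n\neq2$, and its leading term for small balls in every dimension. Two points are not settled here. The first is the boundary value $\alpha=\alpha_n(\varphi)$ for $n\geq2$. The second is the exact threshold on $\S^2$ at a fixed radius. There, the atoms of \eqref{eq:ext} need a direction orthogonal to $E_j$, which exists only for $j=2$. This gap would close if the maximum of $\beta$ over $\G_3$ were attained in $\G_2$, which we have proved only to leading order as $\varphi\to0$.

\end{document}
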